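# Which Properties of a Planning State Can Transformers Track?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that plans must know what is true after the actions it has read. Sarrof et al. (2026) showed that individual facts in well-formed domains can be recovered in C\*-RASP, the language behind their length generalization guarantee for growing sets of objects. We determine exactly which other properties can be recovered. When the arguments of each predicate have distinct types, a property of the state can be tracked in all well-formed domains if and only if it is *hierarchical*: definable by sums and ReLU networks that pass information from larger tuples of objects to smaller ones. The theorem makes no definability assumption on the property, and it extends to arbitrary predicates when the order of object identifiers is visible. It follows from a collapse theorem: after a suitable prefix, every program behaves like a memoryless hierarchical formula. As consequences, counting depth beyond the largest arity plus two adds no tracking power, and generating actions is strictly harder than verifying them. In Logistics, whether legal next tokens can be recognized depends on the order in which an action lists its arguments.

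## 1. Introduction

A transformer that writes a plan never sees the current state. It sees an initial state and a list of actions. Yet it has to decide which actions are applicable, which are useful, and when to stop, and these are all questions about the state. Which such questions can it learn to answer, for plans of any length over any number of objects?

Sarrof et al. (2026) introduced C\*-RASP to study length generalization when the set of objects grows. They proved that it can verify plans in well-formed and delete-free domains, and they left plan generation open. Verification only asks about facts whose objects are named in the input. Generation asks quantified questions, such as whether a package is at the same place as *some* truck. For graph neural networks, a logical description of the available state features (Barceló et al., 2020) explains which general policies can be learned (Ståhlberg et al., 2022). For transformers, an exact description is known for finite automata (Yang et al., 2026b), but we know of none for a growing universe.

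This paper gives that description for C\*-RASP. Two things make the problem difficult. First, over a fixed set of objects, every property of the state is a Boolean function of finitely many recoverable facts. The fixed-universe reductions from FlipFlop and PARITY therefore say nothing here. Second, a program need not represent the state in any recognizable way. Its intermediate counts may depend on the whole history, and even emptiness of C-RASP programs is undecidable (Yang et al., 2026a).

We show that this freedom never helps. Every program can be driven into a regime where it computes a *hierarchical formula* of the current state (Theorem 3.3). This yields an exact characterization of the trackable properties (Theorem 3.2). We then characterize when legal next tokens can be recognized (Theorem 3.5) and when a policy can be implemented (Theorem 3.6). Table 1 gives examples.

| Task | In C\*-RASP? |
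|---|---|
| Verify plans in a well-formed domain | Yes (Sarrof et al., 2026) |
| Colors: does this bag hold every color in use? | Yes |
| Colors: do two nonempty bags hold equally many colors? | No |
| Logistics: recognize legal prefixes of load(location, package, truck) | Yes |
| Logistics: recognize legal prefixes of load(package, truck, location) | No |

*Table 1. Examples on both sides of the boundary.*

## 2. Background & Task Definition

### 2.1. Planning

We use typed STRIPS. The objects are the natural numbers, partitioned into a finite ordered set $\mathcal T$ of infinite types. The order $\prec$ compares objects first by type and then by identifier. We fix a finite set $\mathcal P$ of predicates with typed arguments and largest arity $k\ge1$.

We call $\mathcal P$ **separated** if the arguments of each predicate have pairwise different types. This holds for Colors, Grippers and Logistics. It fails for the Blocksworld predicate $\mathrm{on}(x,y)$.

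A *fact* is a predicate applied to objects, and a *state* is a finite set of facts. An action schema has typed arguments, a precondition and an effect. The last two are sets of literals over the arguments. A plan is *executable* if each action's precondition holds when the action is reached. A domain is a finite set of schemas with a class of admissible initial states. Following Sarrof et al. (2026), it is **delete-free** if all effects are positive. It is **well-formed** if, in every reachable state, all effect literals of every applicable action are false.

The **free domain** over $\mathcal P$ has two schemas per predicate: one adds an absent fact, and one deletes a present fact. All initial states are admissible. This domain is well-formed. For the single predicate hasColor(bag, color), it is the well-formed Colors domain of Sarrof et al., with types built in instead of listed as facts. A **loop** is an executable plan of the free domain from the empty state to the empty state.

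### 2.2. State Tracking

A **query** $q(\bar x)$ assigns a truth value $q(S,\bar o)$ to each state $S$ and each tuple $\bar o$ of objects of prescribed types. We require only that $q$ be invariant under *renamings*, meaning type-preserving permutations of the objects.

We say that $q$ is **trackable** in a domain if some C\*-RASP program accepts
$$\langle\mathrm{init}\rangle\; I\;\langle\mathrm{plan}\rangle\;\pi\;\,?\;\bar o$$
exactly when $q(S,\bar o)$ holds. This is required for every admissible initial state $I$, listed in any order, and every executable plan $\pi$, where $S$ is the resulting state. Facts and actions are written as a name followed by their arguments.

The input is **order-annotated** if each name, including the query symbol, also states the $\prec$-order of its arguments. This amounts to splitting each name into finitely many copies.

### 2.3. C\*-RASP

We write C\*-RASP for the language C\*-RASP[Pos] of Sarrof et al. (2026), which builds on C-RASP (Yang & Chiang, 2024; Huang et al., 2025). Each token $c_i$ is an object or a symbol from a finite alphabet. A program is a finite list of operations, each evaluated at every position $i$ from earlier operations.

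- **Boolean operations:** symbol tests $Q_\sigma$, the constant $\top$, negation, conjunction, and comparison of counts.
- **Pointwise counts:** the constant $1$, addition, subtraction, and the conditional $P\,?\,C_1:C_2$.
- **Local counts:** $\#[j=i-\delta]\,P(j)$ for a constant $\delta\in\mathbb N$.
- **Match counts:** $\#[j\le i,\ \chi(i,j)]\,P(j)$, where
$$\chi(i,j)=\bigwedge_{l=1}^{m}\big(c_{j-\delta_l}=c_{i-\gamma_l}+\tau_l\big),\qquad \delta_l,\gamma_l\in\mathbb N,\quad\tau_l\in\mathbb Z.$$

A conjunct of $\chi$ is false unless both positions hold objects. The case $m=0$ is ordinary prefix counting. The table of operations in Sarrof et al. does not display the filter $P(j)$ on matches, but the programs in their Appendix B use such filters, and we allow them. A program accepts if its last operation is true at the last position. Its **depth** is the nesting depth of match counts.

Sarrof et al. show that tasks with a C\*-RASP program length-generalize under their idealized learning procedure. This motivates our question but is not used in the proofs.

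## 3. Theoretical Results

### 3.1. The Trackable Queries

A *network* is a feedforward ReLU network with rational weights and one output.

**Definition 3.1 (Hierarchical Formulas).** Let $\bar x$ be a possibly empty tuple of distinct typed variables. The *terms on* $\bar x$ are the following.

1. **(Atom)** An atom whose variables are exactly those of $\bar x$. Its value is $1$ if the variables denote distinct objects and the fact holds, and $0$ otherwise.
2. **(Sum)** $\sum_y t$, where $t$ is a term on the variables of $\bar x$ and one new variable $y$.
3. **(Network)** $g(t_1,\dots,t_m)$, where all $t_i$ are terms on $\bar x$ and $g$ is a network with $g(0)=0$.

Atoms and sums are called *basic*. A **hierarchical formula** $\varphi(\bar x)$ is a Boolean combination of equalities between variables and inequalities $t_1+\dots+t_m\ge b$. Here $b$ is rational and each $t_i$ is a term on some subtuple of $\bar x$.

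In an **ordered** hierarchical formula, a comparison $x\prec y$ may also be conjoined to an atom containing $x$ and $y$, or used alongside the equalities. A query is (ordered) hierarchical if such a formula defines it.

In Colors, $\deg(b)=\sum_c\mathrm{hasColor}(b,c)$ is a term on the bag $b$, and $\deg(c)$ is defined symmetrically. The formula $\deg(b)-\sum_c\min(1,\deg(c))\ge0$ says that $b$ holds every color in use. A term on $(b,c)$, however, cannot use $\deg(c)$. Different tuples can be compared only in the final inequalities.

**Theorem 3.2 (State Tracking).** *Let $q$ be any query over $\mathcal P$.*

1. **(Sufficiency)** *If $q$ is hierarchical, then it is trackable with depth at most $k+2$ in every well-formed or delete-free domain.*
2. **(Necessity)** *If $\mathcal P$ is separated and $q$ is trackable in the free domain, then $q$ is hierarchical.*
3. **(Repeated Types)** *For arbitrary $\mathcal P$, every query trackable in the free domain is ordered hierarchical. For order-annotated inputs, these two conditions are equivalent.*

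For separated predicates, the hierarchical queries are thus exactly those trackable in all well-formed domains. The same criterion decides when plans in the free domain can be verified against a fixed quantified goal, since executability can always be checked (Sarrof et al., 2026).

Statement 1 is proved in Appendix A. Each action changes each term by a bounded amount, and match counts add up these changes. Necessity follows from a statement about *all* programs, including those whose output depends on the history.

**Theorem 3.3 (Collapse).** *For every program $\Gamma$ there are an ordered hierarchical formula $\varphi$ and a loop $z$ with the following property. Let $O$ be a finite set of objects and let $N\in\mathbb N$. Then there are a loop $w$ and a type- and order-preserving injection $\iota$ from $O$ into the objects not used by $z$ such that*
$$\Gamma\text{ accepts }\ \langle\mathrm{init}\rangle\langle\mathrm{plan}\rangle\,w\;\iota(a_1)\,z\cdots\iota(a_n)\,z\;?\,\iota(\bar o)\quad\Longleftrightarrow\quad S\models\varphi(\bar o).$$
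*This holds for every tuple $\bar o$ over $O$ and every plan $a_1\cdots a_n$ of the free domain over $O$, with $n\le N$, that leads from $\emptyset$ to $S$. Finitely many query symbols can be treated at once, with one formula for each.*

*Proof Sketch.* (Full proof in Appendix B.) Padding with $z$ turns the program into a machine with counters indexed by sets of objects. An action reads and writes only the counters of subsets of its arguments.

Repeating loops drives every history-dependent linear combination of counters to $\pm\infty$. A compactness argument and a fixed-point theorem give a symmetric limit in which all remaining combinations are functions of the state.

These functions are known only through their increments, which may mix information about different tuples. The main step is to integrate the increments. We attach fresh facts to one tuple at a time and use the fact that different attachments commute. This decomposes each function into hierarchical terms. Finally, a finite loop $w$ approximates the limit well enough for any finite set of plans. ∎

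**Corollary 3.4 (Colors).** *In well-formed Colors, a query is trackable if and only if it is a Boolean combination of equalities and facts among its arguments, and of linear inequalities in finitely many of the following quantities:*

- *the total number of facts;*
- *the degrees of the arguments;*
- *for $i\ge1$, the number of bags of degree at least $i$ and the number of colors of degree at least $i$.*

*Proof.* A term on a bag and a color is a multiple of the atom. Terms on any other tuple of length at least two vanish. A term on one object is therefore a network applied to its degree $n$. Networks in one variable are eventually affine, so these terms are exactly the finite combinations $\alpha n+\sum_{i\ge1}\beta_i[n\ge i]$. Summing over objects gives the listed quantities. Finally, inequalities between networks are Boolean combinations of linear inequalities. ∎

View a Colors state as a bipartite graph. A path with five edges has the same degrees as a four-cycle plus an isolated edge. Hence connectivity, acyclicity and the existence of an isolated edge are not trackable. Comparing two disjoint stars of sizes $(n,n)$ with stars of sizes $(n-1,n+1)$, for large $n$, gives the negative Colors entry of Table 1.

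### 3.2. From Verification to Generation

A decoder emits an action one argument at a time. The tokens $\alpha\,o_1\cdots o_i$ can be completed to an applicable action exactly when $o_1,\dots,o_i$ satisfy the **prefix query** $\exists x_{i+1}\cdots\exists x_n\,\mathrm{pre}(\alpha)$. Recognizing the legal next tokens thus means tracking these queries for $0\le i\le n$. Let $\mathrm{lit}(x)$ be the set of precondition literals that contain $x$.

**Theorem 3.5 (Legal Next Tokens).** *Let $\mathcal P$ be separated, and let $\alpha(x_1,\dots,x_n)$ be a schema of a well-formed domain. Suppose that its precondition uses each predicate at most once and contains each argument in a positive literal. Call $\alpha$ nested if, for all $i<j$, the set $\mathrm{lit}(x_j)$ is contained in or disjoint from $\mathrm{lit}(x_i)$.*

1. **(Nested)** *If $\alpha$ is nested, all its prefix queries are trackable.*
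2. **(Not Nested)** *Otherwise some prefix query is not trackable, provided the domain contains the free actions and admits the empty initial state.*
3. **(Logistics)** *In Logistics itself, with no free actions, all prefix queries of load(location, package, truck) are trackable. For the usual order load(package, truck, location), the prefix query for the first argument is not.*

A planner may be content to find one good action. Let $\mathrm{Good}(S)$ be a renaming-invariant choice of actions whose arguments occur in $S$. A **policy** for Good reads an executable plan and accepts or rejects each candidate action, using one query symbol per schema. Whenever the plan ends in a state with $\mathrm{Good}(S)\ne\emptyset$, it must accept at least one action, and only actions in $\mathrm{Good}(S)$. Its choice may depend on the history.

**Theorem 3.6 (Policies).** *Consider the free domain over separated predicates.*

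1. **(Memory Does Not Help)** *There is a C\*-RASP policy for Good if and only if there is a policy given by one hierarchical formula per schema.*
2. **(Optimal Planning)** *In Colors, take the goal that every object has degree at most one. Plan verification is in C\*-RASP and shortest plans are computable in polynomial time. Nevertheless, no C\*-RASP policy always selects optimal actions.*

Both theorems are proved in Appendix C.

## 4. Discussion

### 4.1. Implications

Well-formedness makes each fact available, but it supplies little about how facts fit together. In Colors, the only global properties that can be tracked are functions of the number of facts and a truncated degree histogram. A graph neural network that is given the state detects an isolated edge with two rounds of message passing and a readout. No C\*-RASP program can do so from the action sequence.

More depth does not close this gap. C-RASP has a strict depth hierarchy (Yang et al., 2025), yet for separated predicates every query trackable in the free domain needs depth at most $k+2$. The input format can matter, however. Theorem 3.5 suggests listing shared arguments first, a change that leaves the planning problem itself intact.

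### 4.2. Related Work

The closest work is Sarrof et al. (2026), whose counting of additions and deletions is the base case of our sufficiency proof. Kraus et al. (2026) use a related encoding to simulate Turing machines with chain of thought, a resource we do not allow. Yang et al. (2026b) characterize the regular languages in C-RASP. Their argument also uses the observation that a counter which can be pumped to infinity becomes uninformative. Our setting has infinitely many counters and states, and it requires an explicit description of the counters that remain finite.

Hierarchical conjunctive queries come from database theory (Dalvi & Suciu, 2007). Berkholz et al. (2017, 2018) show that variants of them characterize constant-time maintenance of conjunctive queries, with lower bounds conditional on fine-grained complexity conjectures. Our sufficiency proof uses the same propagation of changes. The nesting condition in Theorem 3.5 is their t-hierarchical condition applied to every prefix. Our converse concerns a different model and covers all queries. The two boundaries also differ: a table of degrees maintains the negative Colors query of Table 1 in constant time.

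Our terms are nested instances of the sum pooling in Deep Sets (Zaheer et al., 2017). Using a fixed-point theorem to obtain a symmetric limit is a known method in Ramsey theory; see Bodirsky & Pinsker (2021).

### 4.3. Limitations & Future Work

Our negative results are unconditional statements about C\*-RASP. As in earlier work, they are predictions about trained transformers, and we have not tested them experimentally. We do not claim them for all Symbolic Limit Transformers.

Necessity in Theorem 3.2 concerns the free domain. A particular domain may track more by exploiting its invariants. The proof gives no bound on the length of $w$. Theorem 3.6 concerns policies that must work after any executable prefix, and a generator that only continues its own output may be stronger. For repeated types without order annotations, we place the trackable queries between the hierarchical and the ordered hierarchical ones, but we do not determine them exactly.

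## 5. Conclusion

For separated predicates, the properties of a planning state that C\*-RASP can track across well-formed domains are exactly the hierarchical ones. Neither additional depth nor dependence on the history enlarges this class. Plan verification needs only its simplest members, whereas recognizing legal next tokens and selecting optimal actions can require properties outside it.

## A. Proofs about Hierarchical Terms

A **step function** is a rational-valued function determined by the truth values of finitely many rational affine inequalities in its inputs. It takes finitely many values.

We use two elementary facts. An inequality between networks is a Boolean combination of affine inequalities. Conversely, every step function agrees with a network on integer inputs. Indeed, conjunctions are minima, and for integers $\lambda,b$ we have $[\lambda\ge b]=\mathrm{ReLU}(\lambda-b+1)-\mathrm{ReLU}(\lambda-b)$.

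**Lemma A.1.** *Let $t$ be a term, possibly ordered.*

1. *The value $t(S,\bar o)$ depends only on the facts of $S$ that contain every object of $\bar o$. It is zero if there are none. The values of $t$ have a common denominator and are invariant under renaming (order-preserving on the objects involved, if $t$ is ordered).*
2. *The change in $t(S,\bar o)$ on adding a new fact is a step function of the old values of the basic subterms of $t$. These are evaluated on tuples that contain $\bar o$ and consist of objects of that fact. The step function depends only on the predicate and on the equality and order pattern of the objects involved.*

*Proof.* Both parts are by induction on $t$. Part 1 is immediate from $g(0)=0$, and it shows that all sums are finite.

In Part 2, the change of an atom is determined by the pattern. The change of $\sum_y t$ is the sum of the changes of $t$ over the boundedly many objects $y$ in the new fact. For $g(t_1,\dots,t_m)$, the change $\delta$ of the argument vector is a step function by induction. For each of its finitely many values, $g(x+\delta)-g(x)$ is bounded because $g$ is Lipschitz. It has bounded denominator on the inputs that occur, so it takes finitely many values there. Each of its level sets is a Boolean combination of affine inequalities. ∎

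**Proof of Theorem 3.2, Statement 1.** Call each initial fact, each action and the final query an *event*. Starting from the empty state, an initial fact adds itself, an action applies its effect, and the query changes nothing. All computations take place at the last token of an event.

1. *Recognizing events.* Local counts detect the name of the event ending at $i$. Two of its arguments, at $i-\gamma$ and $i-\gamma'$, are equal exactly when
$$\#[j\le i,\ c_{j-\gamma}=c_{i-\gamma'}]\top-\#[j\le i,\ c_{j-\gamma-1}=c_{i-\gamma'}]\top=1.$$
The program therefore knows the event's *kind*, meaning its name and equality pattern. A *selection* is a tuple of distinct argument positions, each holding the first occurrence of its object in the event. For each subterm and selection, we compute the value before and after the event. We clear denominators throughout.

2. *Accumulating changes.* Suppose that for each kind $\kappa$ and selection $\theta'$ we have computed a quantity $d_{\kappa,\theta'}$ with finitely many possible values $u$. Its total over all events so far, for the objects that $\theta$ selects at $i$, is
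$$\sum_{\kappa,\theta',u}u\cdot\#\big[j\le i,\ \theta'\text{ at }j\text{ matches }\theta\text{ at }i\big]\big(\text{kind }\kappa\text{ ends at }j\ \wedge\ d_{\kappa,\theta'}(j)=u\big).$$
This is a finite linear combination of match counts.

3. *Atoms.* In a well-formed domain, the kind determines whether the selected atom changes by $+1$, $-1$ or $0$. Accumulating gives the new value, and subtracting the current change gives the old one. In a delete-free domain, we accumulate additions and truncate the old and new totals at $1$.

4. *Networks and sums.* Networks are evaluated with pointwise operations. The change of $\sum_y t$ is the sum of the changes of $t$, with $y$ ranging over the other objects of its type in the event. These changes are available by induction and take finitely many values by Lemma A.1. Step 2 then gives the new and old values of the sum.

At the query, we evaluate the formula pointwise. Kinds have depth $1$, atoms have depth $2$, and each nested sum adds one. Terms on more than $k$ variables vanish, so depth $k+2$ suffices. ∎

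For order-annotated inputs, the kind also determines the order of the arguments. The same construction then tracks every ordered hierarchical formula.

## B. Proof of the Collapse Theorem

A **key** is a finite set of objects, identified with its increasing tuple. Its **shape** is the corresponding tuple of types. The key of a fact is the set of its objects.

### B.1. From Programs to Counter Machines

Fix a program $\Gamma$. We first arrange that local counts are applied only to $Q_\sigma$ and $\top$, extending a normal form for C-RASP (Yang et al., 2025). For an operation $X$, let $X^\delta(i)$ be $X(i-\delta)$ if $i>\delta$, and false or zero otherwise. Up to the guard $i>\delta$, this shift commutes with Boolean and pointwise operations. Shifts compose. The shift of a match count is the match count with filter $P^\delta$ and with all $\delta_l,\gamma_l$ increased by $\delta$. Thus all shifts can be pushed down to $Q_\sigma$ and $\top$.

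Let $\Delta\ge1$ bound all offsets and all $|\tau_l|$. Fix a finite set of *dummy* objects and a word $z$ of symbols and dummies with $|z|\ge\Delta$. Choose infinitely many *working* objects of each type, whose identifiers differ from each other and from the dummies by more than $\Delta$. We consider only words made of symbols, dummies and working objects.

A *template* $B$ is a word of symbols, dummies and placeholders for the positions of a shape. Filling in a working key $K$ gives the word $B(K)$.

**Lemma B.1 (Counter Machine).** *There are finitely many counters $r=1,\dots,R$, each with a shape, with the following property. A cell $(r,J)$ is a counter together with a working key of its shape. Every word $u$ assigns an integer to each cell, and this integer is zero if some object of $J$ does not occur in $u$. If $u$ ends in $z$, then for every template $B$:*

1. *Appending $B(K)$ changes only cells $(r,J)$ with $J\subseteq K$. The change is a step function of the old values of cells $(r',J')$ with $r'<r$ and $J'\subseteq K$.*
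2. *Acceptance of $uB(K)$ is a step function of the old values of cells with keys contained in $K$.*

*When subsets of $K$ are identified by their positions, these step functions do not depend on $u$ or $K$.*

*Proof.* For a match count, the *record* of position $j$ is $(c_{j-\delta_1},\dots,c_{j-\delta_m})$, provided these are all objects. A record is determined by the key $J$ of its working objects and a pattern saying which dummy or which position of $J$ each entry holds. Introduce a counter for each match count, shape and pattern, numbered in program order. Its cell at $J$ holds the number of positions that have this record and satisfy the filter.

Consider a position $i$ of $B(K)$. The tokens at $i-\Delta,\dots,i$ lie in $zB(K)$. The template therefore determines all local counts at $i$ and the pattern of each record there. The keys of these records are contained in $K$.

A match count at $i$ looks up the record $(c_{i-\gamma_l}+\tau_l)_l$. By our spacing, a nonzero shift of a working object never occurs in the word, and a shifted dummy is never a working object. The result is therefore either zero, or the old value of one cell with key in $K$ plus contributions from positions of $B(K)$. The template determines the case, the cell and the contributing positions.

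Now induct on the operations. At every position of $B(K)$, each Boolean operation is a step function of the old cells that belong to earlier match counts and have keys in $K$. Each count is an affine function of such cells and its own cells, with coefficients that are step functions of the former. Comparisons preserve this description, by a case distinction on the finitely many coefficient values. Applying it to the filters proves Part 1, and applying it to the last operation proves Part 2. ∎

### B.2. A Limit Without Memory

Take as dummies the objects of one fact of positive arity, and let $z$ add and delete that fact $\Delta$ times. Split each predicate by the equality and order pattern of its arguments. Every fact can then be written $p(K)$, where $p$ is a split predicate and $K$ is its key. An action followed by $z$ is an instance of one of finitely many templates. The same is true of a query symbol followed by its arguments.

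The step functions of Lemma B.1 refer only to positions, so they define a machine over any ordered set of typed objects. We run it over $\Omega=\mathcal T\times\mathbb Q$, ordered lexicographically. It starts from the cell values of $\langle\mathrm{init}\rangle\langle\mathrm{plan}\rangle z$, which vanish on nonempty keys. The machine commutes with the group $G=\mathrm{Aut}(\mathbb Q,<)^{\mathcal T}$, and $G$ is transitive on the keys of each shape.

A **form** is a finite integer linear combination of cells. Its **rank** is the largest counter it uses, or $0$ for the zero form. Write each step function of the machine as a function of finitely many tests $\ell\ge b$, where $\ell$ is a form and $b\in\mathbb Z$. Extend it arbitrarily to inconsistent outcomes of these tests.

Let $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$, and let $X$ be the compact space of all maps from forms to $\overline{\mathbb Z}$, with the product topology. An assignment of cell values gives a point of $X$ by evaluating all forms.

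An action $a$ acts on every $\xi\in X$ as follows. Answer each test by $\xi(\ell)\ge b$, obtain the vector $d(\xi,a)$ of cell increments, and set
$$(\xi\cdot a)(\ell)=\xi(\ell)+\ell\big(d(\xi,a)\big).$$
This map is continuous, because $d(\xi,a)$ depends on finitely many clopen conditions. It leaves infinite coordinates unchanged. Lemma B.1 also gives the following.

> $(\ast)$ If two points agree on all forms of rank below $r$, then any action sequence gives them the same increments on counters $1,\dots,r$.

Let $Y\subseteq X$ be the closure of the set of points reached from the starting point by loops. It is invariant under loops and under $G$.

We use one external result, due to Pestov (1998): *every continuous action of $\mathrm{Aut}(\mathbb Q,<)$ on a nonempty compact Hausdorff space has a fixed point.* Here the group carries the topology of pointwise convergence on the discrete set $\mathbb Q$. Applying the theorem to one factor at a time gives the same property for $G$.

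**Lemma B.2 (Memoryless Limit).** *There are points $\xi_S\in X$, one for each state $S$ over $\Omega$, such that:*

1. *$\xi_\emptyset\in Y$;*
2. *$\xi_S\cdot a=\xi_{S'}$ whenever $a$ leads from $S$ to $S'$;*
3. *$\xi_{\rho S}(\rho\ell)=\xi_S(\ell)$ for all $\rho\in G$.*

*Proof.* By compactness and Zorn's lemma, $Y$ has a minimal nonempty closed subset $Y_0$ that is invariant under loops. For each form $\ell$, the subsets of $Y_0$ where it equals $+\infty$ or $-\infty$ are closed and invariant. So $\ell$ is either constant and infinite on $Y_0$, or finite everywhere on $Y_0$. In the second case it is bounded, by compactness.

We show by induction on rank that every form is constant on $Y_0$. Let $\ell$ be bounded and of rank $r$. By the induction hypothesis and $(\ast)$, a given loop adds the same amount to $\ell$ at every point of $Y_0$. Repeating the loop shows that this amount is zero. The level sets of $\ell$ are therefore closed and invariant, and minimality makes $\ell$ constant.

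Thus $Y_0$ is a single point. The set of points of $Y$ fixed by all loops is consequently nonempty, compact and $G$-invariant. The action of $G$ is continuous because each form mentions finitely many objects. Pestov's theorem gives a point $\xi_\emptyset\in Y$ fixed by all loops and by $G$.

Let $\pi$ and $\pi'$ both lead from $\emptyset$ to $S$, and let $\pi''$ lead from $S$ to $\emptyset$. Applying $\pi''$ sends both $\xi_\emptyset\cdot\pi$ and $\xi_\emptyset\cdot\pi'$ to $\xi_\emptyset$. If these two points agree below rank $r$, then by $(\ast)$ their forms of rank $r$ receive equal finite increments, so they agree on those too. By induction the points are equal. Setting $\xi_S=\xi_\emptyset\cdot\pi$ gives Parts 2 and 3. ∎

### B.3. Integrating Step Functions

Let $\Phi$ be a finite set of integer linear functionals on $\mathbb Z^m$. A *$\Phi$-step function* is one determined by finitely many tests $\lambda(x)\ge b$ with $\lambda\in\Phi$ and $b\in\mathbb Z$.

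Let $W\subseteq\mathbb Z^m$ contain $0$ and be closed under addition. Call $d\in W$ *generic* for $\Phi$ if $\lambda(d)\neq0$ for each $\lambda\in\Phi$ that does not vanish on all of $W$. Generic elements exist. Choose a witness $u_i\in W$ for each such functional, and take $\sum_i n^iu_i$ for large $n$.

The next lemma does not assume that $W$ is finitely generated, since the monoids we need are not in general.

**Lemma B.3 (Commuting Increments).** *Let $(u_i,h_i)$ be a family in which the $u_i$ range over all of $W$, possibly with repetition, and each $h_i$ is a $\Phi$-step function. Suppose that*
$$h_i(x)+h_j(x+u_i)=h_j(x)+h_i(x+u_j)\qquad(x\in W).\tag{1}$$
*Then there are a network $H$ with $H(0)=0$ and constants $a_i$ such that*
$$h_i(x)=H(x+u_i)-H(x)+a_i\qquad(x\in W).$$

*Proof.*

1. *A potential.* Discard the functionals that vanish on $W$, and choose a generic $d$. Multiply each functional by a nonzero integer so that all satisfy $\lambda(d)=M$ for a common $M\ge1$. This does not change the class of $\Phi$-step functions.

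   Let $a_i$ be the value of $h_i$ when all tests succeed, so that $h_i(x+nd)=a_i$ for large $n$. Choose an index $0$ with $u_0=d$, and define
   $$H^*(x)=\sum_{n\ge0}\big(a_0-h_0(x+nd)\big).$$
   The sum has finitely many nonzero terms. For $x\in W$, equation (1) gives
   $$H^*(x+u_i)-H^*(x)=\sum_{n\ge0}\big(h_i(x+nd)-h_i(x+(n+1)d)\big)=h_i(x)-a_i.\tag{2}$$
   It remains to show that $H^*$ agrees on $W$ with a network. Subtracting $H^*(0)$ then gives $H$.

2. *A network up to rounding.* The function $a_0-h_0$ is a polynomial without constant term in indicators $[\lambda(x)<b]$. For each monomial,
   $$\sum_{n\ge0}\prod_l[\lambda_l(x+nd)<b_l]=\Big\lceil\frac{\mu(x)}M\Big\rceil,\qquad\mu(x)=\max\big(0,\min_l(b_l-\lambda_l(x))\big).$$
   Each $\mu$ is a network. So $H^*$ is a network plus a linear combination $\beta$ of rounding errors $\lceil\mu/M\rceil-\mu/M$.

   Let $\Phi'$ consist of $\Phi$ and all differences of its members. Finitely many $\Phi'$-tests determine which affine expression each $\mu$ equals. Hence $\beta(x)$ is determined by these tests and by $x\bmod M$.

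   For $u\in W$, write $D_uf(x)=f(x+u)-f(x)$. After finitely many $\Phi'$-tests, $D_u\mu$ equals a constant plus a member of $\pm\Phi'\cup\{0\}$. It is also bounded and integer-valued, so it is a $\Phi'$-step function. With (2), this shows that $D_u\beta$ agrees on $W$ with a $\Phi'$-step function.

3. *Removing the residues.* We claim that $\beta$ itself agrees on $W$ with a $\Phi'$-step function. Suppose not. Then for each $n$ there are $x_n,y_n\in W$ that agree on all $\Phi'$-tests with $|b|\le n$ but have $\beta(x_n)\ne\beta(y_n)$. Pass to a subsequence on which both residues modulo $M$ are constant and each $\lambda(x_n)$, $\lambda\in\Phi'$, converges in $\overline{\mathbb Z}$. Then $\lambda(y_n)$ has the same limit.

   Put $u=(M-1)x_1+y_1\in W$, so that $x_n+u\equiv y_n\pmod M$. Let $e$ be a large multiple of an element generic for $\Phi'$. For all large $n$, the points
   $$y_n+e\qquad\text{and}\qquad x_n+e+lu\quad(0\le l\le M)$$
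   agree on the finitely many tests that govern $\beta$ and $D_u\beta$. For functionals with infinite limit, this holds because $n$ is large. For the others, it holds because $e$ is large or because they vanish on $W$.

   Thus $D_u\beta$ is constant along the progression $x_n+e+lu$. Its endpoints have equal residues and hence equal values of $\beta$, so this constant is zero. It follows that
   $$\beta(x_n+e)=\beta(x_n+e+u)=\beta(y_n+e).$$
   Also $D_e\beta(x_n)=D_e\beta(y_n)$ for large $n$. Subtracting gives $\beta(x_n)=\beta(y_n)$, a contradiction.

Step functions agree with networks on integer inputs, which finishes the proof. ∎

We now apply this to states over $\Omega$. A **sorted term** is an ordered term whose atoms are split atoms $p(\bar x)$, requiring $\bar x$ to be increasing, and whose sums insert the new variable at a fixed position of the tuple. Sorted terms vanish on tuples that are not increasing, so we evaluate them on keys.

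A **feature map** $v$ assigns to each shape of length at most $k$ a finite list of basic sorted terms that includes all atoms. We write $v(S,J)=(e(S,J),s(S,J))$, where $e$ lists the atoms and $s$ lists the sums. After rescaling, $s$ is integer-valued.

Fix a key $A$. The **class** of a key $K$ consists of its shape and the partial map saying which positions of $K$ hold which elements of $A$. There are finitely many classes of size at most $k$.

Let $F$ be a rational-valued function on states with $F(\emptyset)=0$. For $p(K)\notin S$, put
$$\partial_{p(K)}F(S)=F(S\cup\{p(K)\})-F(S).$$
Call $F$ **$j$-regular** if, for some feature map $v$, two conditions hold. The difference vanishes when $|K|<j$. Otherwise it is a step function of the vectors $v(S,J)$ with $J\subseteq K$ and $|J|\ge j$, and this step function depends only on $p$ and the class of $K$.

**Lemma B.4 (Integration).** *If $F$ is $0$-regular, then there are sorted terms $t_J$ such that $F(S)=\sum_{J\subseteq A}t_J(S,J)$ for all $S$.*

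*Proof.* Let $F$ be $j$-regular. We construct networks $H_J$, depending only on the class of $J$ and vanishing at $0$, such that
$$F'(S)=F(S)-\sum_{|J|=j}H_J\big(v(S,J)\big)\tag{3}$$
is $(j+1)$-regular. The sum ranges over all keys of size $j$ and has finitely many nonzero terms.

1. *Attaching fresh facts.* Fix $J$ with $|J|=j$. A *gadget* at $J$ is a state $U$ whose facts all have keys properly containing $J$. It is *fresh* for $S$ if its objects outside $J$ occur in neither $S$ nor $A$. By density, every gadget can be made fresh by an element of $G$ that fixes $J$ pointwise. For fresh $U$, Lemma A.1 gives
   $$s(S\cup U,J)=s(S,J)+s(U,J).$$
   Hence $W_J=\{s(U,J):U\text{ a gadget at }J\}$ is a monoid. It contains $s(S,J)$ for every state $S$.

   Suppose $e(S,J)=0$, and add the facts of a fresh gadget $U$ one at a time. When adding $p(K)$, every key $J'\subseteq K$ with $|J'|\ge j$ and $J'\ne J$ contains a fresh object. Its features therefore depend only on the part of $U$ already added. The sums at $J$ equal $s(S,J)$ plus a vector determined by that part. The class of $K$ is determined by its shape, the positions of $J$ in it, and the class of $J$. Consequently
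   $$F(S\cup U)-F(S)=h_U\big(s(S,J)\big),$$
   where $h_U$ is a $\Phi$-step function shared by all fresh copies of $U$. Here $\Phi$ consists of the linear parts, in the coordinates $s(\cdot,J)$, of the finitely many inequalities defining $\partial F$. In particular, $\Phi$ does not depend on $U$.

   Two gadgets with disjoint fresh objects can be added in either order. Taking $S$ to be a gadget with $s(S,J)=x$ shows that the family $(s(U,J),h_U)$ satisfies (1). Lemma B.3 gives a network $H$ and constants $a_U$ with
   $$h_U(x)=H\big(x+s(U,J)\big)-H(x)+a_U\qquad(x\in W_J).\tag{4}$$

   Now add facts with key exactly $J$, changing the features at $J$ from $(0,x)$ to $(e,x)$. By $j$-regularity, $F$ changes by a step function $b(e,x)$ with $b(0,x)=0$. Let $H_J$ be a network that equals $H(x)+b(e,x)$ for Boolean $e$ and integer $x$. Elements of $G$ carry gadgets at $J$ to gadgets at any key of the same class, preserving all these data. So we may use one network per class.

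2. *Properties of $F'$.* By Lemma A.1, the function $F'$ in (3) is $j$-regular for some larger feature map $v'=(e',s')$. It has two further properties.

   (a) Adding or deleting a fact whose key $J$ has size $j$ leaves $F'$ unchanged. Both $F$ and the summand for $J$ change by the same difference of values of $b$, and no other summand changes.

   (b) Adding a given gadget $U$ at $J$ changes $F'$ by the same amount for all states $S$ for which $U$ is fresh. By (a), we may assume $e(S,J)=0$. By (4), the change in $F$ minus the change in the summand for $J$ is $a_U$. Any other affected key of size $j$ contains a fresh object, so its summand changes from zero to a value determined by $U$.

3. *Eliminating features of size $j$.* By (a) and $j$-regularity, $\partial_{p(K)}F'=0$ when $|K|\le j$. Let $|K|>j$. By (a), the value $\partial_{p(K)}F'(S)$ is unchanged if we delete from $S$ all facts with keys of size $j$. By (b), it is also unchanged if we attach gadgets, fresh for $S\cup\{p(K)\}$ and for each other, at the size-$j$ subsets $J$ of $K$.

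   Among the features that $\partial_{p(K)}F'$ reads, the first operation only sets the vectors $e'(S,J)$ to zero. The second only adds to $(s'(S,J))_J$ an arbitrary element of $\prod_JW'_J$, where $W'_J$ is defined from $s'$.

   Choose $d$ in this product monoid, generic for the linear parts of the inequalities in these coordinates. Add $nd$ and let $n\to\infty$. If the linear part of an inequality is nonzero at $d$, its eventual truth value is independent of $S$. Otherwise that linear part vanishes on the whole product and can be omitted. What remains is a step function of features of keys larger than $j$, depending only on $p$ and the class of $K$. Thus $F'$ is $(j+1)$-regular.

4. *Collecting the terms.* A $(k+1)$-regular function is zero. Iterating (3) therefore writes $F$ as a finite sum of expressions $\sum_Kt(S,K)$, where $t$ is a sorted term and $K$ ranges over one class.

   Let $\theta$ be the partial map from positions to $A$ that defines this class. For an extension $\theta'$ of $\theta$, let $T_{\theta'}$ be the sum of $t(S,K)$ over all keys of this shape that agree with $\theta'$, with no condition on other positions. Summing over those positions shows that $T_{\theta'}$ is zero or a sorted term evaluated on a subset of $A$. By inclusion–exclusion, the sum over the class is
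   $$\sum_{\theta'\supseteq\theta}(-1)^{|\theta'|-|\theta|}\,T_{\theta'},$$
   which has the required form. ∎

### B.4. Proof of Theorem 3.3

Let $\ell$ be a form whose cells have keys contained in a key $A$. By Lemma B.2, either $\xi_S(\ell)$ has the same infinite value for every $S$, or it is finite for every $S$. In the finite case, we claim that there are sorted terms with
$$\xi_S(\ell)=\xi_\emptyset(\ell)+\sum_{J\subseteq A}t_J(S,J).\tag{5}$$

We induct on the rank $r$ of $\ell$. Put $F(S)=\xi_S(\ell)-\xi_\emptyset(\ell)$. The difference $\partial_{p(K)}F(S)$ is a linear combination of increments of counters at most $r$, with coefficients determined by the class of $K$. These increments are determined by tests on forms of rank below $r$ whose keys lie in $K$.

By induction, each such test is constant or an inequality in sorted terms on subsets of $K$. By Part 3 of Lemma B.2 and the transitivity of $G$, the same constants and terms serve for all $K$ of a given shape. Only finitely many terms are needed, so $F$ is $0$-regular. Lemma B.4 gives (5).

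By Lemma B.1, the answer to a query at $\xi_S$ is determined by finitely many tests on forms with keys among the query's arguments. By (5) and symmetry, it is given by an ordered hierarchical formula for each equality and order pattern of these arguments. Combining the patterns gives $\varphi$, and we do this for each query symbol.

Given $O$ and $N$, embed $O$ in $\Omega$, preserving types and order. There are finitely many plans and queries to consider. The points of $X$ from which they all receive the same answers as from $\xi_\emptyset$ form an open neighborhood of $\xi_\emptyset$. Since $\xi_\emptyset\in Y$, this neighborhood contains a point reached by a finite loop $w_0$.

Map the objects of $O$ and $w_0$ to working objects, preserving types and order. This defines $\iota$. Let $w$ consist of $z$ followed by the image of $w_0$, with $z$ inserted after each action. By Lemma B.1, the program $\Gamma$ gives the machine's answers on the resulting inputs. ∎

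### B.5. Proof of Theorem 3.2, Statements 2 and 3

Let $\Gamma$ track $q$ in the free domain, and take $\varphi$ from Theorem 3.3. Given $S$ and $\bar o$, apply the theorem to a plan that adds the facts of $S$. The padded plan is executable and ends in $\iota(S)$. Hence
$$S\models\varphi(\bar o)\iff q(\iota(S),\iota(\bar o))\iff q(S,\bar o).$$
The argument also applies to order-annotated inputs, since our templates already distinguish order patterns. Together with the last paragraph of Appendix A, this proves Statement 3.

If $\mathcal P$ is separated, all comparisons inside atoms are decided by types and can be removed. For each equality pattern of $\bar o$, fix one compatible order pattern and substitute its truth values for the remaining comparisons. The resulting formula agrees with $q$ on tuples of the chosen patterns. Both are invariant under renaming, so they agree everywhere. This proves Statement 2. ∎

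## C. Proofs about Generation

### C.1. Proof of Theorem 3.5

**Statement 1.** By nesting, all literals containing the last argument $x_n$ have the same set of variables. At least one is positive, so their conjunction is a $\{0,1\}$-valued term $t$. Its variables denote distinct objects automatically, since $\mathcal P$ is separated.

Replace these literals by $\min(1,\sum_{x_n}t)$, regarded as one positive literal on the remaining variables. The nesting condition is preserved, and each remaining variable still occurs positively. Eliminating $x_n,\dots,x_{i+1}$ in this way gives a hierarchical formula for the $i$-th prefix query. Theorem 3.2 applies.

**Statement 2.** There are $x=x_i$ and $y=x_j$ with $i<j$ such that one literal contains both, and another contains $y$ but not $x$. Choose distinct objects $a_0,a_1$ for $x$, objects $b_0,b_1$ for $y$, and one object for each other variable. Define states $S$ and $S'$, containing only instances of the precondition's atoms under these choices, by the following rules.

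- A literal without $y$ is true under all choices.
- A literal with $y$ but without $x$ is true exactly for $b_0$.
- A literal with both is true for $(a_u,b_v)$ exactly when $u=v$ in $S$, and exactly when $u\ne v$ in $S'$.

The rules are consistent because no predicate is repeated. Since each variable occurs positively, it must take one of its designated objects in any satisfying assignment. At the designated tuple with $x=a_0$, the $i$-th prefix query is therefore true in $S$ and false in $S'$.

We claim that every term has equal values in $S$ and $S'$ on tuples containing at most one of $a_0,a_1,b_0,b_1$. Swapping $b_0$ and $b_1$ carries the facts of $S$ containing $a_u$ to those of $S'$. Lemma A.1 thus proves the claim for tuples containing $a_u$. The argument for $b_v$ is symmetric. For tuples containing none of the four objects, we induct on the term: atoms agree, and a sum introduces at most one of the four.

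The prefix query is therefore not hierarchical. A program tracking it in the given domain would track it on all plans of the free domain from the empty state. These are the only inputs used in Appendix B.5, so no such program exists.

**Statement 3.** We use the single-city version of Logistics. Its predicates are $\mathrm{pkgAt}(p,l)$, $\mathrm{truckAt}(t,l)$ and $\mathrm{in}(p,t)$. The actions load and unload move a package between a truck and the truck's location, and drive moves a truck to a different location. Each package and each truck starts in exactly one place, which makes the domain well-formed.

The precondition of load is $\mathrm{pkgAt}(p,l)\wedge\mathrm{truckAt}(t,l)$. The order $(l,p,t)$ is nested, so Statement 1 applies.

For the order $(p,t,l)$, suppose a program tracks whether a given package can be loaded. Apply Lemma B.1 with dummy trucks $t_0,t_1$ and dummy locations $d,d'$. Let $z$ consist of $\Delta$ round trips of $t_0$ from $d$ to $d'$. Initially both trucks are at $d$, and $t_0$ holds the working packages $p_1,\dots,p_n$. Execute $z$ and then, for distinct working locations $l_1,\dots,l_n$, the blocks
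$$\mathrm{drive}(t_0,d,l_i)\ \ \mathrm{unload}(p_i,t_0,l_i)\ \ \mathrm{drive}(t_0,l_i,d)\ \ z.$$

The cells with key $\{l_i\}$ start at zero and change in only one block. Their values therefore lie in a finite set independent of $n$. For large $n$, two locations $l_i\ne l_j$ have the same values.

Append $\mathrm{drive}(t_1,d,l)\,z$, with $l=l_i$ or $l=l_j$. Both continuations read the same values and make the same changes to cells with empty key. Neither changes a cell with key $\{p_i\}$. The program thus gives the same answer for $p_i$ in both cases. But $p_i$ can be loaded only in the first case, a contradiction. ∎

### C.2. Proof of Theorem 3.6

**Statement 1.** A hierarchical policy has a program by Theorem 3.2. Conversely, apply Theorem 3.3 to a C\*-RASP policy to obtain one formula per schema. The arguments of each free action have distinct types, so all comparisons can be removed and the formulas are hierarchical.

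Let $\mathrm{Good}(S)\ne\emptyset$, and suppose the formulas accept an action $a$ in $S$. Take $O$ to contain the objects of $S$ and $a$. The program accepts $\iota(a)$ after a plan ending in $\iota(S)$, so $a$ is good.

Now take $O$ to be the objects of $S$. After the corresponding plan, the program accepts some good action. Its arguments occur in $\iota(S)$, so it equals $\iota(a)$ for an action $a$ over $O$, and the formulas accept $a$. They therefore form a policy for Good.

**Statement 2.** The goal is trackable by Corollary 3.4. Executability is checked by counting the actions whose preconditions fail under the old values computed in Appendix A. These values are correct up to the first failure. Verification is thus in C\*-RASP.

The goal states are the matchings. Reaching a matching $M$ from $S$ takes at least $|S\setminus M|+|M\setminus S|$ actions. A shortest plan therefore deletes exactly the edges outside a maximum matching of $S$, and it can be found in polynomial time.

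Let $S$ be a path with edges $e_1,\dots,e_5$. Its unique maximum matching is $\{e_1,e_3,e_5\}$, so the optimal actions delete $e_2$ or $e_4$. Each of $e_2,e_3,e_4$ joins a bag of degree two to a color of degree two. By Corollary 3.4, a hierarchical formula accepts all three deletions or none of them. No hierarchical policy is optimal, and Statement 1 completes the proof. ∎
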